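# Comparator-Adaptive Φ-Regret via Interval Moves: Short Proofs for Experts and Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hait, Li, Luo and Zhang (2025) showed that one efficient algorithm for the $d$-expert problem has regret essentially $O(\sqrt{c_\phi T\log d})$ against every action transformation $\phi$, where $c_\phi$ measures the sparsity of $\phi$. We give an elementary proof of this theorem in under a page. Every binary $\phi$ is a disjoint union of at most $2c_\phi$ *interval moves*, each of which sends a block of consecutive experts to a single expert. There are at most $d^3$ moves, and one nonincreasing potential controls them all. The proof needs no special prior, kernel or meta learner. It keeps the running time and removes the additive terms from the bound. We also give a short proof of their theorem on accelerated convergence to $\Phi$-equilibria. Averaging each transformation with a constant map makes it a contraction, after which a single application of the standard optimistic regret bound suffices.

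## 1 Introduction

In the expert problem (Freund and Schapire, 1997), a learner chooses a distribution $p_t$ over $d$ experts in each of $T$ rounds and then observes a loss vector $\ell_t\in[0,1]^d$. Her regret against a linear transformation $\phi$ of the simplex is $\mathrm{Reg}(\phi)=\sum_t\langle p_t-\phi(p_t),\ell_t\rangle$. External, internal and swap regret are the maxima of this quantity over three classes of transformations (Greenwald and Jafari, 2003).

Lu et al. (2025) introduced a complexity measure $c_\phi$ and an algorithm whose regret adapts to it. Hait et al. (2025) sharpened the guarantee to
$$\mathrm{Reg}(\phi)=O\Big(\sqrt{(1+c_\phi\log d)T}+\sqrt{T\log\log d}\Big)\quad\text{for all }\phi\text{ simultaneously.}\tag{1}$$
Theirs is the simplest proof we know of, and it has three parts. They design a prior on all $d^d$ binary transformations. They learn efficiently under this prior, using either a kernelized Multiplicative Weight Update (MWU) or a family of Blum–Mansour reductions. They then combine many such learners with a meta learner.

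We obtain their guarantees with different, single-layer algorithms that are much easier to analyze. Our contributions are the following.

- In Section 3, we observe that every binary $\phi$ splits into at most $2c_\phi$ disjoint pieces taken from a fixed list of size at most $d^3$. The exponentially large comparator class can therefore be dropped.

- In Section 4, we keep one weight per piece and learning rate, and show that the total weight never increases. This gives $\mathrm{Reg}(\phi)\le 8\sqrt{c_\phi T\log d}$, which implies (1), at the same computational cost.

- In Section 5, we recover the game theorem of Hait et al. under the same assumption and with the same rates. Its original proof goes through six lemmas and four intermediate theorems about a two-layer algorithm with correction terms. Ours uses the standard bound for optimistic MWU once.

All proofs are self-contained.

**Related Work.** The closest works are Hait et al. (2025) and Lu et al. (2025). The latter already order the experts and exploit low variation along that order. They do so with signed Haar features, which require unconstrained learners and a projection step. They also discuss a subsequence-regret approach to transformations that change few experts, which corresponds to using only singleton intervals here. Our decomposition is the analogue, on the set of experts, of splitting a switching comparator into time intervals (Daniely et al., 2015).

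The potential argument is assembled from known ideas. Balancing flows between experts goes back to Foster and Vohra (1999) and Hart and Mas-Colell (2000). Nonincreasing sums of weights over modification rules appear in Blum and Mansour (2007) and Chernov and Vovk (2010). Second-order weights summed over learning rates are those of Squint (Koolen and van Erven, 2015), and rest on an inequality used by Cesa-Bianchi et al. (2007). What we add is the family of rules to which these ideas are applied.

For games, we use the optimistic regret bound of Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015). Like Hait et al., we follow Anagnostides et al. (2022) in deriving a path-length bound from nonnegative social regret. Chen and Peng (2020) run optimistic MWU over swap matrices and control its fixed point with the Markov chain tree theorem. Hait et al. and Buzaglo et al. (2025) mix an external-regret learner into the transition matrix with a learned weight. We fix that weight at $1/2$, so the fixed point is stable for the same reason that PageRank is (Ng et al., 2001). Horizon-independent regret has recently been obtained in all general-sum games, for external regret (e.g., Liu et al., 2026; Soleymani and Piliouras, 2026; Ha and Luo, 2026) and for swap regret (Mai, 2026). To our knowledge, those results do not adapt to $c_\phi$.

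## 2 Preliminaries

**General Notations.** We assume $d\ge2$ and use natural logarithms. We write $[d]=\{1,\dots,d\}$, $\Delta(\cdot)$ for a probability simplex, $e_i$ for a standard basis vector, and $\mathbf I$ for the identity matrix. The set of $d\times d$ row-stochastic matrices is $\mathcal S$, and $\phi\in\mathcal S$ acts by $\phi(p)=\phi^\top p$. The binary members of $\mathcal S$ form the set $\Phi_b$. We identify them with functions $i\mapsto\phi(i)$ on $[d]$.

**Expert Problem and Φ-regret.** In round $t\in[T]$, the learner plays $p_t\in\Delta(d)$ and an adversary reveals $\ell_t\in[0,1]^d$. The regret $\mathrm{Reg}(\phi)$ is affine in $\phi$ and at most $T$, and $\mathrm{Reg}(\mathbf I)=0$. As in Hait et al., the learner in the expert problem knows $T$.

**Definition 2.1** (Lu et al., 2025; Hait et al., 2025). For $\phi\in\Phi_b$, let $d^{\rm self}_\phi=|\{i:\phi(i)=i\}|$ and $d^{\rm unif}_\phi=\max_j|\phi^{-1}(j)|$, and set
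$$c_\phi=\min\{d-d^{\rm self}_\phi,\ d-d^{\rm unif}_\phi+1\}.$$
For general $\phi\in\mathcal S$, let $c_\phi$ be the minimum of $\mathbb E_{\phi'\sim q}[c_{\phi'}]$ over all $q\in\Delta(\Phi_b)$ with mean $\phi$.

As Hait et al. note, only binary comparators need attention. Suppose that $\mathrm{Reg}(\phi')\le f(c_{\phi'})$ on $\Phi_b$ for a concave function $f$. For $\phi\in\mathcal S$, the minimizing $q$ and Jensen's inequality give
$$\mathrm{Reg}(\phi)=\mathbb E_{q}[\mathrm{Reg}(\phi')]\le \mathbb E_q[f(c_{\phi'})]\le f(c_\phi).\tag{2}$$

## 3 Capturing $c_\phi$ via Interval Moves

**Definition 3.1** (moves and packings). A *move* is a pair $(I,j)$, where $I\subseteq[d]$ is a nonempty set of consecutive integers and $j\in[d]$. A *packing* is a set $D$ of moves whose intervals are pairwise disjoint. Its transformation $\phi_D\in\Phi_b$ sends all of $I$ to $j$ for each $(I,j)\in D$, and fixes every other expert.

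There are $d^2(d+1)/2\le d^3$ moves. For a move $(I,j)$, write
$$p_t(I)=\sum_{i\in I}p_{t,i},\qquad r_t(I,j)=\sum_{i\in I}p_{t,i}(\ell_{t,i}-\ell_{t,j}).$$
Then $|r_t(I,j)|\le p_t(I)\le1$. By disjointness, every packing $D$ satisfies
$$\sum_{(I,j)\in D}r_t(I,j)=\langle p_t-\phi_D(p_t),\ell_t\rangle,\qquad \sum_{(I,j)\in D}p_t(I)\le1.\tag{3}$$

**Lemma 3.2.** *Every $\phi\in\Phi_b$ equals $\phi_D$ for a packing $D$ with $|D|\le2c_\phi$.*

*Proof.* If $c_\phi=d-d_\phi^{\rm self}$, use the move $(\{i\},\phi(i))$ for each of the $c_\phi$ experts that are not fixed. Otherwise, all but $c_\phi-1$ experts are sent to a common target $j$. Use a singleton move for each exception. Deleting the exceptions from $[d]$ leaves at most $c_\phi$ intervals, and we move each of them to $j$. ∎

## 4 Learning over Moves with a Single Potential

Algorithm 1 rewards a move for the regret it causes and charges it for the probability mass it touches. By (3), the moves of a packing together touch mass at most one per round, however many they are. This is why the final bound grows like $\sqrt{c_\phi}$ rather than $c_\phi$.

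> **Algorithm 1: Exponential weights over interval moves**
>
> **Initialize:** $L=4\log d$ and $H=\big\{\min\{\tfrac12,2^h\sqrt{L/T}\}:h=0,\dots,\lfloor\log_4d\rfloor\big\}$. Set $w_1(\eta,I,j)=1$ for every $\eta\in H$ and every move $(I,j)$.
>
> **For** $t=1,\dots,T$:
>
> 1. Compute the rates $A_{ij}=\sum_{\eta\in H}\sum_{I\ni i}\eta\, w_t(\eta,I,j)$.
> 2. Play $p_t\in\Delta(d)$ such that $\sum_jp_{t,i}A_{ij}=\sum_jp_{t,j}A_{ji}$ for all $i$.
> 3. Receive $\ell_t$ and set $w_{t+1}(\eta,I,j)=w_t(\eta,I,j)\exp\big(\eta\, r_t(I,j)-\eta^2p_t(I)\big)$.

Step 2 is solved by a stationary distribution of the Markov chain that jumps from $i$ to $j\ne i$ with probability $A_{ij}/\sum_{u,v}A_{uv}$ and otherwise stays at $i$.

**Theorem 4.1.** *Algorithm 1 guarantees $\mathrm{Reg}(\phi_D)\le5\sqrt{|D|\,T\log d}$ for every packing $D$. Consequently,*
$$\mathrm{Reg}(\phi)\le8\sqrt{c_\phi T\log d}\qquad\text{for all }\phi\in\mathcal S\text{ simultaneously.}$$

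*Proof.* We have $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, because $\log(1+x)-x+x^2$ vanishes at $0$ and has derivative $x(1+2x)/(1+x)$. Apply this with $x=\eta\, r_t(I,j)$, noting that $x^2\le\eta^2p_t(I)$. This gives
$$\sum_{\eta,I,j}(w_{t+1}-w_t)(\eta,I,j)\le\sum_{\eta,I,j}\eta\, w_t(\eta,I,j)\,r_t(I,j)=\sum_{i,j}p_{t,i}A_{ij}(\ell_{t,i}-\ell_{t,j})=0,\tag{4}$$
where the last equality holds because Step 2 makes the coefficient of each $\ell_{t,i}$ vanish.

The total weight starts at no more than $|H|d^3\le d^4=e^L$, so by (4) every final weight is at most $e^L$. Taking logarithms, for every $\eta\in H$ and every move,
$$\sum_{t=1}^Tr_t(I,j)\le\frac L\eta+\eta\sum_{t=1}^Tp_t(I).$$
Summing over the $m$ moves of a packing $D$ and using (3), we obtain
$$\mathrm{Reg}(\phi_D)\le\frac{mL}\eta+\eta T.\tag{5}$$

It remains to choose $\eta$. If $m=0$, the regret is zero. Otherwise $1\le m\le d$, and we let $\eta^\star=\sqrt{mL/T}$. If $\eta^\star>\frac12$, then $\mathrm{Reg}(\phi_D)\le T<2\sqrt{mLT}$. If $\eta^\star\le\frac12$, then $h=\lfloor\log_4m\rfloor$ gives an $\eta\in H$ between $\eta^\star/2$ and $\eta^\star$. For this $\eta$, the right side of (5) is at most $\frac52\sqrt{mLT}=5\sqrt{mT\log d}$.

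The second claim follows from Lemma 3.2, (2) and $5\sqrt2<8$. ∎

**Efficiency.** The algorithm has only $O(d^3\log d)$ weights, so it runs in polynomial time as written. Prefix and suffix sums reduce the cost of a round to $O(d^2\log d)$ arithmetic operations and one stationary distribution (Appendix A.1). This matches the faster algorithm of Hait et al., which runs $O(\log d)$ learners at cost $O(d^2)$ each.

**Regret comparison with Hait et al. (2025).** Theorem 4.1 implies the $c_\phi$-dependent bounds in their Theorems 4.1 and 5.1, without the additive terms. Its first statement can be much stronger. For even $d$, consider the map that sends the first half of the experts to $d$ and the second half to $1$. It has $c_\phi=d/2+1$ but consists of two moves.

Their Theorem 4.1 also contains a refinement in terms of KL divergence to their prior. It is not needed for (1), and we do not claim it for Algorithm 1. Appendix A.2 recovers it, without the $\log\log d$ term, by applying (4) to a different set of weights.

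## 5 Applications to Games

Consider an $N$-player normal-form game in which each player has $d$ actions and losses in $[0,1]$. In round $t$, player $n$ plays $p_t^{(n)}\in\Delta(d)$. She observes the vector $\ell_t^{(n)}$ of expected losses of her actions against the others' current strategies. We write $\mathrm{Reg}_n(\phi)$ for her regret against $\phi$, and $\mathrm{Reg}^{\rm Ext}_n=\max_k\sum_t\langle p_t^{(n)}-e_k,\ell_t^{(n)}\rangle$ for her external regret.

Let $\Phi=\Phi_1\times\dots\times\Phi_N$ with each $\Phi_n\subseteq\mathcal S$. A distribution over action profiles is an *$\varepsilon$-approximate $\Phi$-equilibrium* if no player $n$ can lower her expected loss by more than $\varepsilon$ by applying some $\phi\in\Phi_n$ to her action. Constant maps give coarse correlated equilibria (CCE). Under the time average of the product distributions played, player $n$ gains exactly $\mathrm{Reg}_n(\phi)/T$ from $\phi$.

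We consider the same class of games as Hait et al. It includes two-player zero-sum games and constant-sum polymatrix games (Anagnostides et al., 2022).

**Definition 5.1.** A game has *nonnegative social external regret* if $\sum_n\mathrm{Reg}_n^{\rm Ext}\ge0$ for every sequence of play.

**Contractive experts.** The regret bound of optimistic MWU contains a negative term that measures how much its weights move. To exploit this term, we need the resulting fixed point to move little when the weights do, which fails for general stochastic matrices. We therefore learn only over contractions. For an action $k$ and a packing $D$, let
$$\chi_{k,D}(p)=\tfrac12e_k+\tfrac12\phi_D(p).$$
This map is $\frac12$-Lipschitz in $\|\cdot\|_1$, because stochastic matrices are $1$-Lipschitz.

> **Algorithm 2: Optimistic MWU over contractions**
>
> **Initialize:** $\eta=\frac1{8N}$, $g_0=0$, and the distribution $\mu(k,D)\propto d^{-3|D|}$ on pairs $x=(k,D)$.
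>
> **For** $t=1,2,\dots$:
>
> 1. Let $w_t$ be the distribution $w_t(x)\propto\mu(x)\exp\big(-\eta\,g_{t-1}(x)-\eta\sum_{s<t}g_s(x)\big)$.
> 2. Play the $p_t\in\Delta(d)$ satisfying $p_t=\sum_xw_t(x)\chi_x(p_t)$.
> 3. Receive $\ell_t$ and set $g_t(x)=\langle\chi_x(p_t),\ell_t\rangle$.

The pairs need not be enumerated. A round takes $O(d^3)$ arithmetic operations and one stationary distribution (Appendix B.3). This is also the cost of the game algorithm of Hait et al., which maintains $d+2$ matrices. The following theorem gives the guarantees of their Theorem 6.4 with explicit constants.

**Theorem 5.2.** *Suppose that all players run Algorithm 2 in a game with nonnegative social external regret. Then for all $T$, all $n\in[N]$ and all $\phi\in\mathcal S$,*
$$\mathrm{Reg}_n(\phi)\le96\,c_\phi N\log d+40N^2\log d,\qquad\mathrm{Reg}_n^{\rm Ext}\le80N\log d.$$
*Hence the time-averaged play is an $O(N\log d/T)$-approximate CCE. For every $\Phi$ simultaneously, it is also an $O\big((\max_{n,\,\phi\in\Phi_n}c_\phi+N)N\log d/T\big)$-approximate $\Phi$-equilibrium.*

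The proof is in Appendix B.2. Competing with $\chi_{k,D}$ controls only the sum $\mathrm{Reg}_n^{\rm Ext}+\mathrm{Reg}_n(\phi_D)$, whose first term may be negative. After we add over the players, however, Definition 5.1 lets us discard exactly these terms.

## 6 Conclusion and Future Directions

Comparator-adaptive $\Phi$-regret follows from a decomposition into interval moves and a classical potential argument. The accelerated rate in games follows from the same decomposition and a contraction. Two questions raised by Hait et al. are left open here: whether the adaptive rate holds in all games, and whether the $N^2\log d$ term can be removed. In our proof, both the assumption on the game and that term enter in a single step, the summation over players.

## A Omitted Details in Section 4

### A.1 More Efficient Implementation of Algorithm 1

For each learning rate, maintain the $d^2$ numbers
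$$z_t^\eta(i,j)=\exp\Big(\eta\sum_{s<t}p_{s,i}(\ell_{s,i}-\ell_{s,j}-\eta)\Big).$$
Fix $t,\eta,j$ and write $z_i=z_t^\eta(i,j)$, so that $w_t(\eta,I,j)=\prod_{i\in I}z_i$. The two endpoints of an interval containing $i$ can be chosen independently. Therefore $\sum_{I\ni i}w_t(\eta,I,j)=a_iz_ib_i$, where
$$a_1=b_d=1,\qquad a_{i+1}=1+z_ia_i,\qquad b_{i-1}=1+z_ib_i.$$
This takes $O(d)$ operations for each pair $(\eta,j)$, and $O(d^2\log d)$ in total.

### A.2 The KL Refinement

The prior of Hait et al. is
$$\pi(\phi)=\sum_{k=1}^{d+1}\alpha_k\prod_{i=1}^d\big(\beta+\gamma\,\mathbb 1\{\phi(i)=\sigma_k(i)\}\big),\qquad\beta=\frac1{d(d-1)},\quad\gamma=\frac{d-2}{d-1}.$$
Here $\sigma_k(i)=k$ and $\alpha_k=\frac1{2d}$ for $k\le d$, while $\sigma_{d+1}(i)=i$ and $\alpha_{d+1}=\frac12$. Note that $\pi(\phi)\ge d^{-2d}$.

Let $\eta_h=\min\{\frac12,2^h/\sqrt T\}$ for $1\le h\le\lceil\log_4(2+2d\log d)\rceil$. Consider the variant of Algorithm 1 that applies Step 2 to the rates
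$$A_{ij}=\sum_h\sum_{\phi\in\Phi_b:\,\phi(i)=j}\eta_h\,w_t(h,\phi),\qquad w_t(h,\phi)=2^{-h}\pi(\phi)\prod_{u=1}^dz_t^{\eta_h}(u,\phi(u)).$$

**Theorem A.1.** *This variant guarantees $\mathrm{Reg}(\phi)\le4\sqrt{(2+\mathrm{KL}(q,\pi))T}$ for every $\phi\in\mathcal S$ and every $q\in\Delta(\Phi_b)$ with mean $\phi$. Its rates can be computed in $O(d^2\log d)$ operations per round.*

*Proof.* Round $t$ multiplies $w_t(h,\phi')$ by $e^{x-x^2}$, where $x=\eta_h\langle p_t-\phi'(p_t),\ell_t\rangle$. As in (4), the total weight changes by at most $\sum_{i,j}p_{t,i}A_{ij}(\ell_{t,i}-\ell_{t,j})=0$, so it stays at most $1$. By Jensen's inequality, for every $h$,
$$0\ge\mathbb E_{\phi'\sim q}\log\frac{w_{T+1}(h,\phi')}{q(\phi')}=\eta_h\mathrm{Reg}(\phi)-\eta_h^2T-\mathrm{KL}(q,\pi)-h\log2.$$
Let $\kappa=2+\mathrm{KL}(q,\pi)\le2+2d\log d$ and $h=\lceil\log_4\kappa\rceil$, so that $\sqrt\kappa\le2^h\le2\sqrt\kappa$. If $2^h/\sqrt T>\frac12$, then $\mathrm{Reg}(\phi)\le T\le4\sqrt{\kappa T}$. Otherwise the display gives $\mathrm{Reg}(\phi)\le(2\sqrt\kappa+\sqrt\kappa+1)\sqrt T\le4\sqrt{\kappa T}$.

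The rates are computed by factorizing over rows, as in Hait et al. Fix $t,h$, write $z_{ij}=z_t^{\eta_h}(i,j)$, and let
$$Z_{uk}=\beta\sum_vz_{uv}+\gamma z_{u,\sigma_k(u)},\qquad Y_{ik}=\frac{\alpha_k}{Z_{ik}}\prod_uZ_{uk}.$$
Expanding the products shows that
$$\sum_{\phi:\,\phi(i)=j}w_t(h,\phi)=2^{-h}z_{ij}\Big(\beta\sum_kY_{ik}+\gamma Y_{ij}+\gamma\,\mathbb 1\{i=j\}Y_{i,d+1}\Big).$$
All these quantities take $O(d^2)$ operations for each of the $O(\log d)$ values of $h$. ∎

## B Omitted Details in Section 5

### B.1 Auxiliary Lemma

The following is the standard bound for optimistic MWU (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015), with its usual proof.

**Lemma B.1.** *Let $\mu$ be a distribution with full support on a finite set. Let $g_0=0$, let $g_1,\dots,g_T$ be arbitrary loss vectors, and define $w_t$ as in Step 1 of Algorithm 2. Then for every $x$,*
$$\sum_{t=1}^T\langle w_t-e_x,g_t\rangle\le\frac{\log(1/\mu(x))}\eta+\eta\sum_{t=1}^T\|g_t-g_{t-1}\|_\infty^2-\frac1{8\eta}\sum_{t=2}^T\|w_t-w_{t-1}\|_1^2.$$

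*Proof.* For distributions $u$, $v$ and $y\propto ve^{-\eta g}$, direct expansion gives
$$\eta\langle y-u,g\rangle=\mathrm{KL}(u,v)-\mathrm{KL}(u,y)-\mathrm{KL}(y,v).$$
Let $v_t\propto\mu\exp(-\eta\sum_{s<t}g_s)$. Apply the identity with $v=v_t$, first to $(y,u,g)=(v_{t+1},e_x,g_t)$ and then to $(w_t,v_{t+1},g_{t-1})$. Combining the two,
$$\begin{aligned}\eta\langle w_t-e_x,g_t\rangle={}&\mathrm{KL}(e_x,v_t)-\mathrm{KL}(e_x,v_{t+1})\\&+\eta\langle w_t-v_{t+1},g_t-g_{t-1}\rangle-\mathrm{KL}(v_{t+1},w_t)-\mathrm{KL}(w_t,v_t).\end{aligned}$$
By Hölder's inequality, $ab\le a^2+b^2/4$ and Pinsker's inequality, the second line is at most
$$\eta^2\|g_t-g_{t-1}\|_\infty^2-\tfrac14\|v_{t+1}-w_t\|_1^2-\tfrac14\|w_t-v_t\|_1^2.$$
Now sum over $t$, using $v_1=\mu$ and $\|w_t-w_{t-1}\|_1^2\le2\|w_t-v_t\|_1^2+2\|v_t-w_{t-1}\|_1^2$. ∎

### B.2 Proof of Theorem 5.2

Let $P_n=\sum_{t=2}^T\|p_t^{(n)}-p_{t-1}^{(n)}\|_1^2$ and $P=\sum_nP_n$. Fix a player $n$, whose superscript we omit, and a comparator $\phi\in\Phi_b$. We apply Lemma B.1 with $x=(k,D)$, where $k$ is her best action in hindsight and $D$ is the packing for $\phi$ from Lemma 3.2. Consider its four terms in order.

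*Regret.* The fixed-point equation gives $\langle w_t,g_t\rangle=\langle p_t,\ell_t\rangle$. The left side is therefore $\frac12\big(\mathrm{Reg}_n^{\rm Ext}+\mathrm{Reg}_n(\phi)\big)$.

*Initial weight.* A packing is a subset of the at most $d^3$ moves, so the normalizer of $\mu$ is at most $d(1+d^{-3})^{d^3}\le ed$. Hence $\log(1/\mu(x))\le1+(1+6c_\phi)\log d$.

*Loss variation.* For $t\ge2$,
$$\|g_t-g_{t-1}\|_\infty\le\|p_t-p_{t-1}\|_1+\|\ell_t-\ell_{t-1}\|_\infty\le\sum_{m=1}^N\|p_t^{(m)}-p_{t-1}^{(m)}\|_1,$$
where the second inequality follows by changing the opponents' strategies one at a time. By Cauchy–Schwarz and $\|g_1\|_\infty\le1$, we get $\sum_{t=1}^T\|g_t-g_{t-1}\|_\infty^2\le1+NP$.

*Stability.* Subtracting consecutive fixed-point equations gives
$$p_t-p_{t-1}=\sum_{x'}\big(w_t(x')-w_{t-1}(x')\big)\chi_{x'}(p_t)+\sum_{x'}w_{t-1}(x')\big(\chi_{x'}(p_t)-\chi_{x'}(p_{t-1})\big).$$
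Thus $\|p_t-p_{t-1}\|_1\le\|w_t-w_{t-1}\|_1+\frac12\|p_t-p_{t-1}\|_1$, and so $\sum_{t=2}^T\|w_t-w_{t-1}\|_1^2\ge P_n/4$.

Substitute these four facts and $\eta=\frac1{8N}$ into Lemma B.1, and multiply by two. Since $16N(1+\log d)+\frac1{4N}\le40N\log d$ for $d\ge2$, we obtain
$$\mathrm{Reg}_n^{\rm Ext}+\mathrm{Reg}_n(\phi)\le(96c_\phi+40)N\log d+\frac P4-\frac{NP_n}2.\tag{6}$$

Now choose any $\phi_1,\dots,\phi_N\in\Phi_b$, sum (6) over the players, and use $\sum_n\mathrm{Reg}_n^{\rm Ext}\ge0$:
$$\sum_n\mathrm{Reg}_n(\phi_n)+\frac{NP}4\le96N\log d\sum_nc_{\phi_n}+40N^2\log d.\tag{7}$$

The identity has zero regret and $c_{\mathbf I}=0$. Taking $\phi_n=\phi$ and $\phi_m=\mathbf I$ for $m\ne n$ in (7) proves the first bound on $\Phi_b$, and (2) extends it to $\mathcal S$. Taking every $\phi_m=\mathbf I$ gives $P\le160N\log d$. Then (6) with $\phi=\mathbf I$ gives $\mathrm{Reg}_n^{\rm Ext}\le80N\log d$. Dividing both bounds by $T$ yields the equilibrium statements. ∎

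### B.3 Efficient Implementation of Algorithm 2

Step 2 needs only the means of $e_k$ and $\phi_D$ under $w_t$. We compute them by dynamic programming, as is usual for MWU on combinatorial sets (see, e.g., Farina et al., 2022).

Set $\ell_0=0$ and $r_0=0$. By (3), for $s\ge1$,
$$2g_s(k,D)=\ell_{s,k}+\langle p_s,\ell_s\rangle-\sum_{(I,j)\in D}r_s(I,j).$$
So $k$ and $D$ are independent under $w_t$. The probability of $k$ is proportional to $\exp\big(-\frac\eta2(\ell_{t-1,k}+\sum_{s<t}\ell_{s,k})\big)$. The probability of $D$ is proportional to the weight $\prod_{(I,j)\in D}y(I,j)$, where
$$y(I,j)=d^{-3}\exp\Big(\frac\eta2\Big(r_{t-1}(I,j)+\sum_{s<t}r_s(I,j)\Big)\Big).$$
Using prefix sums, all the $y(I,j)$ can be updated in $O(d^3)$ operations per round.

Let $F_v$ and $G_u$ be the total weights of the packings whose intervals lie in $[1,v]$ and in $[u,d]$, respectively. Then $F_0=G_{d+1}=1$. Splitting according to the move, if any, that covers the endpoint gives
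$$F_v=F_{v-1}+\sum_{u\le v}\sum_jF_{u-1}\,y([u,v],j),\qquad G_u=G_{u+1}+\sum_{v\ge u}\sum_jy([u,v],j)\,G_{v+1}.$$
The probability that $D$ contains the move $([u,v],j)$ is $F_{u-1}\,y([u,v],j)\,G_{v+1}/F_d$.

For $i\ne j$, the $(i,j)$ entry of $\mathbb E[\phi_D]$ is the sum of these probabilities over $u\le i\le v$. Passing from $i$ to $i+1$ changes only $O(d)$ terms of this sum. The diagonal entries are determined by the row sums. The total cost is $O(d^3)$.
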